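\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{Coded Compressive Sensing:\\A Short Proof of the Recovery Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and elementary proof of the coded compressive sensing theorem of Lee and Hong. The theorem says that $m\geq 2k\log_p n/(1-H_p(Z))$ noisy $p$-level measurements determine a $k$-sparse vector in $\mathbb{Z}_p^n$ with vanishing error probability, where $Z$ is the quantized noise. The original proof rests on the theorem that linear codes achieve capacity, whereas ours quotes no coding theorem. We observe that about a $1/p$ fraction of the Reed--Solomon syndrome is redundant. This leaves enough room for one moment estimate to finish the proof. The same argument covers equality in the condition on $m$, where the capacity theorem does not apply to the full syndrome. It also gives an explicit error bound that is uniform in the signal and in the noise level.
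\end{abstract}

\section{Introduction}

Compressive sensing \cite{CRT} asks how few linear measurements are needed to identify a vector with few non-zero entries. A physical device adds noise to each measurement and then rounds it to one of finitely many values, possibly only two \cite{BB}. When the signal is also discrete, it is natural to work over a finite field. Unstructured random matrices were analyzed in that setting in \cite{DM,LBK}. Das and Vishwanath \cite{DV} used a structured matrix instead, namely a Reed--Solomon (RS) parity-check matrix followed by a channel code.

Lee and Hong \cite{LH} brought this structure to real measurements with Gaussian noise, using the lattice techniques of \cite{NG,HC}. Their decoder, called \textit{compute-and-recover}, first finds the RS syndrome of the signal and then inverts it. Their main theorem gives a number of measurements that is sufficient for perfect recovery.

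The arguments of \cite[Thm.~IV.1]{DV} and \cite[Thm.~1]{LH} are the closest earlier proofs that we know. Both leave the whole analysis of the noise to the existence of capacity-achieving linear codes \cite{Dob}. A complete proof of that fact usually defines a typical set, bounds its size, proves that the noise concentrates on it, and treats two kinds of error event (see, e.g., \cite[Sec.~4]{Li}). Alternatively, one derives and analyzes the random coding exponent \cite{Gal}. In either case the rate must lie strictly below capacity, whereas the condition in \cite{LH} allows equality.

The question addressed here is how much of this machinery the theorem needs. We show that one chain of inequalities, one scalar inequality, and one count are enough. The reason is that the signal has entries in $\F_p$, so every $p$th syndrome symbol is a $p$th power of an earlier one. The syndromes that can occur therefore form a subspace whose dimension is smaller than the nominal one by a constant factor. With this margin, a crude moment bound controls the noise. No typical set, limit theorem, or optimization of an exponent is involved.

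The individual tools are classical. Averaging over linear codes is due to Elias \cite{Eli}, and raising a union bound to a fractional power is due to Gallager \cite{Gal}. Our scalar inequality is an instance of the functional domination method described in \cite{SV}. The count of syndromes is the usual redundancy bound for extended BCH codes (see \cite{YD}), and binary BCH columns were combined with compute-and-forward for random access in \cite{OP}. Our contribution is to combine these tools into a direct proof of the theorem of \cite{LH} under its exact hypothesis.

\section{Coded Compressive Sensing Problem}

This section recalls the model and the construction of \cite{LH}. Throughout, $p$ is a prime, $n\geq 2$, $k\geq 1$, and $\mathbb{Z}_p=\{0,\ldots,p-1\}$ is identified with $\F_p$.

\subsection{Signal Model}

A vector ${\bf x}\in\mathbb{Z}_p^n$ is \textit{$k$-sparse} if it has at most $k$ non-zero entries. It is observed through
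\begin{equation}
{\bf y}=S_p({\bf \Phi}{\bf x}+{\bf n}),
\end{equation}
where ${\bf \Phi}\in\mathbb{R}^{m\times n}$, the entries of ${\bf n}$ are independent $\mathcal{N}(0,\sigma^2/m)$ variables, and the quantizer $S_p$ acts on each coordinate. Put $\tau=\sqrt{8}$ if $p=2$ and $\tau=\sqrt{12}$ otherwise, and let ${\rm SNR}=\tau^2m/\sigma^2$.

\subsection{Sensing Matrix Construction}

\subsubsection{Dictionary Basis Vectors}
Let $q=p^s$ with $s=\lceil\log_p n\rceil$, so that $n\leq q<pn$. Take distinct $a_1,\ldots,a_n\in\F_q$ and set
\begin{equation}
{\bf h}_\ell=(1,a_\ell,\ldots,a_\ell^{2k-1})^{\top},\qquad {\bf H}=[{\bf h}_1,\ldots,{\bf h}_n].
\end{equation}
This is the parity-check matrix of the RS code of length $q$ with $2k$ checks, shortened to length $n$. By fixing a basis of $\F_q$ over $\F_p$, we also regard $\F_q^{2k}$ as $\F_p^{m_1}$, where $m_1=2ks$.

\subsubsection{Dictionary Coding}
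Given a matrix ${\bf G}\in\F_p^{m\times m_1}$, the $\ell$th column of ${\bf \Phi}$ is the lattice codeword obtained by reading ${\bf G}{\bf h}_\ell$ as an integer vector, scaling it by $\tau/p$, and reducing it modulo $\tau\mathbb{Z}^m$ into $[-\tau/2,\tau/2)^m$. Thus $(p/\tau){\bf \Phi}$ is an integer matrix congruent to ${\bf G}{\bf H}$ modulo $p$.

\subsection{Scalar Quantizer and Decoder}

The quantizer $S_p$ rounds to the nearest multiple of $\tau/p$ and reduces modulo $\tau$. Rounding to the nearest integer commutes with integer shifts. Hence $\hat{\bf y}=(p/\tau){\bf y}\bmod p$ satisfies
\begin{equation}\label{eq:channel}
\hat{\bf y}={\bf G}{\bf H}{\bf x}+{\bf z}\quad\mbox{in }\F_p^m .
\end{equation}
Here the entries of ${\bf z}$ are independent copies of the variable $Z$ obtained by rounding an $\mathcal{N}(0,p^2/{\rm SNR})$ variable and reducing it modulo $p$. We write $P$ for the probability mass function of $Z$ and put $P({\bf z})=\prod_iP(z_i)$. The entropy of $Z$ in base $p$ is $H_p(Z)$, which we assume to be less than $1$.

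The linear combinations of the dictionary basis vectors form the $\F_p$-subspace
\begin{equation}
\V=\{{\bf H}{\bf x}:{\bf x}\in\F_p^n\}.
\end{equation}
The \textit{compute} stage finds a most likely combination, that is, a vector $\hat{\bf v}\in\V$ maximizing $P(\hat{\bf y}-{\bf G}\hat{\bf v})$. The \textit{recover} stage outputs a $k$-sparse $\hat{\bf x}$ with ${\bf H}\hat{\bf x}=\hat{\bf v}$, and declares an error if there is none.

\section{Main Result}

We now prove \cite[Thm.~1]{LH}, together with an explicit bound on the error probability.

\begin{theorem}\label{th1}
Suppose that
\begin{equation}\label{eq:hyp}
m\geq\frac{2k\log_p n}{1-H_p(Z)}.
\end{equation}
Then there is a matrix ${\bf G}$ such that, for every $k$-sparse ${\bf x}\in\mathbb{Z}_p^n$,
\begin{equation}\label{eq:bound}
\mathbb{P}[\hat{\bf x}\neq{\bf x}]\leq\left(p^3n^{-1/p}\right)^{k/(2p^2)}.
\end{equation}
In particular, for fixed $p$ the error probability vanishes as $n\to\infty$, however $k$, $m$ and ${\rm SNR}$ depend on $n$.
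\end{theorem}

\begin{proof}
Step 1 bounds the error of the compute stage in terms of $|\V|$. Step 2 shows that the recover stage adds no error, and bounds $|\V|$. Put $\rho=1/(2p^2)$.

\subsection{Step 1: Computing the Syndrome}

If $\hat{\bf v}\neq{\bf H}{\bf x}$, then by \eqref{eq:channel} the non-zero vector ${\bf u}={\bf H}{\bf x}-\hat{\bf v}\in\V$ satisfies $P({\bf z}+{\bf G}{\bf u})\geq P({\bf z})$. An error in this stage therefore forces
\begin{equation}
R:=\sum_{{\bf u}\in\V\setminus\{{\bf 0}\}}\frac{P({\bf z}+{\bf G}{\bf u})}{P({\bf z})}\geq 1,
\end{equation}
an event that does not involve ${\bf x}$.

Draw ${\bf G}$ uniformly at random, independently of ${\bf z}$. For fixed ${\bf z}$ and ${\bf u}\neq{\bf 0}$, the vector ${\bf z}+{\bf G}{\bf u}$ is uniform on $\F_p^m$, so each numerator in $R$ has mean $p^{-m}$. Let $W=\ln(pP(Z))$. Markov's inequality, the concavity of $t\mapsto t^\rho$, and the independence of the $z_i$ give
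\begin{align}
\mathbb{P}[R\geq1]&\leq\E_{\bf z}\big[(\E_{\bf G}R)^\rho\big]
\leq\E_{\bf z}\left[\left(\frac{|\V|}{p^mP({\bf z})}\right)^{\rho}\right]\nonumber\\
&=|\V|^\rho\left(\E\,e^{-\rho W}\right)^m.\label{eq:chain}
\end{align}

By the definition of $W$,
\begin{equation*}
W\leq\ln p,\quad \E\,e^{-W}\leq1,\quad \E\,W=(1-H_p(Z))\ln p=:D.
\end{equation*}
For every real $w\leq\ln p$ we have
\begin{equation}\label{eq:scalar}
e^{-\rho w}-1+\rho w\leq p\rho^2\left(e^{-w}-1+w\right).
\end{equation}
Indeed, both sides and their first derivatives vanish at $w=0$, and the second derivatives satisfy $\rho^2e^{-\rho w}\leq p\rho^2e^{-w}$ because $(1-\rho)w\leq\ln p$. Taking expectations in \eqref{eq:scalar} at $w=W$ yields
\begin{equation*}
\E\,e^{-\rho W}\leq1-\rho D+p\rho^2D\leq e^{-\rho(1-p\rho)D}.
\end{equation*}
Since \eqref{eq:chain} is an average over ${\bf G}$, some fixed ${\bf G}$ satisfies
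\begin{equation}\label{eq:step1}
\mathbb{P}_{\bf z}[R\geq1]\leq\left(|\V|\,e^{-(1-p\rho)mD}\right)^{\rho}.
\end{equation}

\subsection{Step 2: Inverting and Counting Syndromes}

Any $j\leq2k$ columns of ${\bf H}$ are linearly independent, since their first $j$ rows form a Vandermonde matrix with distinct nodes. Two $k$-sparse vectors with the same syndrome are therefore equal. Hence $\hat{\bf x}={\bf x}$ whenever $\hat{\bf v}={\bf H}{\bf x}$.

A vector of $\V$ has coordinates $v_i=\sum_\ell x_\ell a_\ell^i$ for $0\leq i<2k$, with all $x_\ell\in\F_p$. Thus $v_0\in\F_p$, and $v_{pi}=v_i^p$ whenever $pi<2k$, because $x_\ell^p=x_\ell$. The vector is therefore determined by $v_0$ and the coordinates $v_i$ with $p\nmid i$, of which there are at most $2k-2k/p$. Since $q<pn$,
\begin{equation}\label{eq:count}
|\V|\leq p\,q^{2k-2k/p}\leq p^{3k}n^{2k-2k/p}.
\end{equation}

Finally, \eqref{eq:hyp} says that $mD\geq2k\ln n$, so $e^{-(1-p\rho)mD}\leq n^{-2k+k/p}$. Inserting this and \eqref{eq:count} into \eqref{eq:step1} bounds the error probability by $(p^{3k}n^{-k/p})^\rho$, which is \eqref{eq:bound}.
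\end{proof}

\textbf{Remark 1 (Universality, rank and power)}:
On the single event $R<1$, the fixed matrix ${\bf \Phi}$ recovers all $k$-sparse signals. This gives the universality asserted in \cite[Remark~2]{LH}.

The side conditions of \cite{LH} on the lattice code also hold. If the right side of \eqref{eq:bound} is less than $1$, then ${\bf G}$ is injective on $\V$, since otherwise $R\geq1$ always. Only the restriction of ${\bf G}$ to $\V$ affects ${\bf \Phi}$ and the decoder, so ${\bf G}$ can be taken of full rank $m_1$ whenever $m\geq m_1$. If the rounding of $s$ makes $m<m_1$, one takes $\V$ itself as the message space. Moreover, each coordinate of a uniformly chosen word of a linear code is either zero or uniform on $\F_p$. The average power of the lattice code is therefore at most $\tau^2/8=1$ for $p=2$, and at most $\tau^2/12=1$ for odd $p$.

\textbf{Remark 2 (Decoding over the whole message space)}:
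The proof in \cite{LH} treats every vector of $\F_p^{m_1}$ as a possible message. Step 1 holds verbatim for that decoder, with $\F_p^{m_1}$ in place of $\V$ and any $\rho\in(0,1/p)$. Suppose that \eqref{eq:hyp} holds with an extra factor $1+\epsilon$, where $\epsilon>0$ is fixed. Since $p^{m_1}\leq(pn)^{2k}$, choosing $\rho$ with $(1-p\rho)(1+\epsilon)>1$ shows that the error again vanishes.

At equality, however, no decoder is reliable on all of $\F_p^{m_1}$. To see this, fix a finite SNR and let $n=p^s$ and $m=\lceil m_1/(1-H_p(Z))\rceil$. Some message has a decoding region of at most $p^{m-m_1}$ points. This message is decoded correctly with probability at most
\begin{equation*}
\mathbb{P}\left[\ln\big(p^mP({\bf z})\big)>m_1\ln p-m^{1/4}\right]+e^{-m^{1/4}}.
\end{equation*}
This tends to $1/2$ by the central limit theorem, because $W$ is not constant and $mD=m_1\ln p+O(1)$. Searching only over actual combinations of dictionary vectors is what allows equality in \eqref{eq:hyp}.

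\textbf{Remark 3 (Fewer measurements)}:
With $\rho$ chosen as in Remark 2, the bounds \eqref{eq:step1} and \eqref{eq:count} give vanishing error already when
\begin{equation}
m\geq(1+\epsilon)\left(1-\frac1p\right)\frac{2k\log_pn}{1-H_p(Z)}.
\end{equation}
For one-bit measurements, this is about half of \eqref{eq:hyp}.

\textbf{Remark 4 (Running time)}:
Theorem~\ref{th1}, like \cite[Thm.~1]{LH}, concerns only the number of measurements. An exhaustive search of $\V$ takes time polynomial in $m$ and $n$ when $p$ and $k$ are fixed. A faster implementation with polar codes is discussed in \cite[Remark~1]{LH}, and we do not analyze it here.

\section{Numerical Example}

We evaluate the bounds for the parameters simulated in \cite{LH}, namely $p=2$, $n=511$, $k=5$ and $m=180$. Here $q=2^9$ and the syndrome has $m_1=90$ bits, so the nominal rate of the inner code is $1/2$. However, the syndrome is determined by the bit $v_0$ and the five symbols $v_1,v_3,v_5,v_7,v_9$. Hence $|\V|\leq2^{46}$, and the actual rate is at most $46/180<0.26$.

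Suppose that the noise flips each measurement with probability $0.11$. The right side of \eqref{eq:hyp} is then about $179.9$, so $m=180$ is the smallest value that the theorem allows. Inequality \eqref{eq:chain} holds for every $\rho\in(0,1]$. Taking $\rho=1/3$ shows that some ${\bf G}$ has error probability at most
\begin{equation*}
2^{(46-180)/3}\left(0.11^{2/3}+0.89^{2/3}\right)^{180}<0.007
\end{equation*}
for every $5$-sparse signal.

\section{Conclusion}

We proved the recovery theorem of Lee and Hong without appealing to a channel coding theorem. The identity $v_{pi}=v_i^p$ leaves a constant fraction of the measurements to spare, and one moment estimate then controls the noise for all sparse signals at once. The proof includes equality in the measurement condition and is uniform in the noise level.

\end{document}
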